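# Schatten Quasi-Norm Critical Points via Perturbed Linearization: An Interior-Point Approach with Logarithmic Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Schatten $p$-regularization, $0<p<1$, is used to obtain low-rank solutions of semidefinite programs, notably in sensor network localization. For $n\times n$ matrices, the potential reduction algorithm in Sze's thesis returns an $\epsilon$-optimal solution or an $\epsilon$-first-order critical point in $O(n\epsilon^{-1}\log\epsilon^{-1})$ iterations. Later bounds for nonconvex conic programs are also polynomial in $1/\epsilon$.

We keep the assumptions of that analysis: a bounded feasible set, a nonnegative linear cost and a given strictly feasible point. For fixed $p$, we show that $O(\sqrt n\log(\kappa/(\epsilon\delta)))$ Newton steps suffice with probability $1-\delta$, where $\kappa$ is an explicit scale parameter of the data. The output satisfies both the first-order condition and the barrier-norm second-order condition to accuracy $\epsilon$. Its value is at most $1+\epsilon$ times that of any prescribed feasible point.

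For rational data and fixed rational $p$, a deterministic version runs in time polynomial in the input length and $\log(1/\epsilon)$. In exact real arithmetic, $n-1$ rank reduction steps suffice for every $\epsilon$. As in the earlier work, the critical points need not be local minimizers.

# Chapter 1. Introduction

## 1.1 Background and motivation

The readings of a wireless sensor network are useful only when the positions of the sensors are known. Sensor Network Localization (SNL) asks for these positions, given some pairwise distances. Biswas and Ye [4] relaxed SNL to a semidefinite program (SDP) by dropping a rank constraint. When the network is sparse, the relaxed solution tends to have too high a rank, and one is led to penalize rank in the objective.

Sze [18], and Ji, Sze, Zhou, So and Ye [13], used the Schatten $p$-quasi-norm as the penalty. The resulting problem is NP-hard, so they looked for critical points. Extending the methods of Ye [20] and of Ge, Jiang and Ye [10], they proved that a potential reduction algorithm finds an $\epsilon$-optimal solution or an $\epsilon$-first-order critical point. Up to a logarithmic factor, it takes $O(n/\min\{p,\epsilon\})$ iterations. This bound is exponential in the number of digits of accuracy.

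Later work enlarged the class of objectives and added second-order conditions. Bian, Chen and Ye [3] and Haeser, Liu and Ye [11] treated polyhedral constraints. Dvurechensky and Staudigl [7] and He and Lu [12] treated general cones. Their second-order methods reach tolerances $(\epsilon,\sqrt\epsilon)$ in $O(\epsilon^{-3/2})$ iterations, and hence tolerances $(\epsilon,\epsilon)$ in $O(\epsilon^{-3})$ iterations. For Schatten-regularized least squares with $p<1$, a recent proximal method has a sublinear guarantee [17].

More is known for vectors. A local minimizer of the $\ell_p$ quasi-norm over a polyhedron in standard form can be found in polynomial time, since every vertex is one [10]. Ge, He and He [9] obtained $O(\log\epsilon^{-1})$ iterations for the $L_2$–$L_p$ problem. The vertex argument does not carry over directly to matrices. An extreme point of an SDP feasible set need not be a local minimizer, may be irrational, and may have extremely small positive eigenvalues. To our knowledge, no bound polynomial in $\log(1/\epsilon)$ was known for the Schatten-regularized SDP.

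We prove such a bound under the assumptions of [18], which are recalled in Section 3.2. In the table, $p$ is fixed, and the data and the failure probability are suppressed inside logarithms.

| Result | Guarantee | Cost |
|---|---|---|
| [13], [18] | $\epsilon$-optimal or $\epsilon$-first-order | $O(n\epsilon^{-1}\log\epsilon^{-1})$ Newton-type steps |
| [7], [12] (general objectives) | $\epsilon$-first- and second-order | $O(\epsilon^{-3})$ steps, dimension suppressed |
| Theorem 3.1 (randomized) | $\epsilon$-first- and second-order | $O(\sqrt n\log\epsilon^{-1})$ Newton steps |
| Theorem 3.2 (rational data and $p$) | the same | deterministic polynomial time in the bit model |
| Theorem 3.3 (real arithmetic) | the same, or exact first-order | $n-1$ rank reduction steps |

Each of the three algorithms accepts any feasible point $Y$ and returns a point whose value is at most $1+\epsilon$ times that of $Y$. This matters because criticality alone says nothing about the value: a strictly feasible maximizer is first-order critical too.

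The main new step is Proposition 3.1. Suppose that the near-optimal set of some linear function has small diameter. Then every strictly feasible point that is close enough to optimal for that function is approximately critical for the Schatten problem. No eigenvalue gap or nondegeneracy is needed.

The other ingredients have a history. Linearizing a concave rank penalty goes back to the reweighted trace heuristic [8]. Our perturbation is a quantitative convex analogue of the isolation lemma [14], and random objectives were used to reach extreme points in [19]. The rank reduction step is due to Barvinok [1] and Pataki [15].

Chapter 2 states the model, and Chapter 3 gives the algorithms and their analysis. Chapter 4 identifies the limits of approximate second-order critical points and examines the stopping test of [18], for which $p=1/2$ is a threshold.

## 1.2 Preliminaries

### 1.2.1 Basic Notation

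We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Distances and diameters refer to the Frobenius norm. For $Z\succ0$, let
$$\|D\|_Z=\|Z^{-1/2}DZ^{-1/2}\|_F .$$
If $\|D\|_Z\le1$, then $Z\pm D\succeq0$.

Let $N=n(n+1)/2$, and let $E_1,\dots,E_N$ list the matrices $(e_ie_j^T+e_je_i^T)/2$ for $i\le j$. Then $\|E_\ell\|_F\le1$ and
$$\|X\|_F\le2\sum_{\ell=1}^N|\langle E_\ell,X\rangle|.\tag{1.1}$$

### 1.2.2 Semidefinite Programming

Let $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$, where the $A_i\in\mathcal S^n$ are linearly independent. Put
$$\mathcal F=\{X\succeq0:\mathcal A(X)=b\},\qquad \mathcal L=\ker\mathcal A .$$
For $G\in\mathcal S^n$ and $\zeta>0$, define the optimal value and the *slice*
$$v(G)=\min_{X\in\mathcal F}\langle G,X\rangle,\qquad \Sigma(G,\zeta)=\{X\in\mathcal F:\langle G,X\rangle\le v(G)+\zeta\}.$$
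In the next two standard results, $\mathcal F$ lies in the unit Frobenius ball and contains a given point $Z_0\succeq rI$ with $r>0$.

**Lemma 1.1** (strong duality [16]). *For every $G$ there is $y$ such that $S=G-\mathcal A^*y\succeq0$ and $\langle S,X\rangle=\langle G,X\rangle-v(G)$ for all $X\in\mathcal F$.*

**Theorem 1.1** ([16, Theorem 2.4.1], [6, Theorems 1.1 and 7.1]). *For $0<\tau<1$, the two-phase barrier method finds a point of $\Sigma(G,\tau)$ in*
$$O\Big(\sqrt n\,\log\frac{n(2+\|G\|_F)}{r\tau}\Big)$$
*Newton steps. For rational data, a rational point of $\Sigma(G,\tau)$ can be found in time polynomial in the input length and $\log(1/\tau)$.*

A Newton step at $Z$ solves a linear system with matrix $(\operatorname{tr}(A_iZA_jZ))_{ij}$, as does an iteration of [18].

### 1.2.3 Schatten $p$-quasi-norm

Throughout, $0<p<1$. For $Z\succeq0$ we have $\|Z\|_p^p=\operatorname{tr}Z^p$. This function is concave, and its gradient at $Z\succ0$ is $pZ^{p-1}$. We use Weyl's eigenvalue perturbation inequality and the Löwner–Heinz inequality [2]. The latter states that $0\preceq A\preceq B$ implies $A^q\preceq B^q$ for $0<q<1$.

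A change of variable in the scalar case shows that, for a constant $c_p>0$,
$$\operatorname{tr}Z^p=c_p\int_0^\infty\log\det(I+Z/s)\,s^{p-1}\,ds\qquad(Z\succeq0).\tag{1.2}$$

# Chapter 2. The Sensor Network Localization Problem

## 2.1 Semidefinite Relaxation

Consider planar sensors $x_i$ and anchors $a_k$, with some of the distances $d_{ij}=\|x_i-x_j\|$ and $\bar d_{kj}=\|a_k-x_j\|$ measured. The relaxation of [4] seeks $Z\succeq0$ whose leading $2\times2$ block is the identity and which satisfies
$$(0;e_i-e_j)^TZ(0;e_i-e_j)=d_{ij}^2,\qquad (a_k;-e_j)^TZ(a_k;-e_j)=\bar d_{kj}^2$$
for the measured pairs. Solutions of rank two correspond to planar localizations. Anchor-free and noisy variants are described in [18, Chapter 2].

## 2.2 Schatten $p$-regularized SDP

After regularization with a weight $\mu>0$, these models take the form
$$\text{minimize}\quad\pi(Z)=\langle C,Z\rangle+\mu\operatorname{tr}Z^p\quad\text{subject to}\quad Z\in\mathcal F.\tag{2.1}$$
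We work with (2.1) in general and use no network structure.

# Chapter 3. Perturbed Linearization Algorithm

## 3.1 $\epsilon$-critical points

**Definition 3.1** ([18, Definition 3.1]). Let $Z=U\Lambda U^T\in\mathcal F$, where $U$ has orthonormal columns and $\Lambda\succ0$ is diagonal. Then $Z$ is an *$\epsilon$-first-order critical point* if, for some $y$,
$$S_U:=U^T(C-\mathcal A^*y)U+\mu p\Lambda^{p-1}\succeq0,\qquad\langle S_U,\Lambda\rangle\le\epsilon\,\pi(Z).\tag{3.1}$$

For $Z\succ0$, this says that $S=\nabla\pi(Z)-\mathcal A^*y\succeq0$ and $\langle S,Z\rangle\le\epsilon\pi(Z)$. By strong duality it is then equivalent to
$$\operatorname{gap}(Z):=\max_{X\in\mathcal F}\langle\nabla\pi(Z),Z-X\rangle\le\epsilon\,\pi(Z).\tag{3.2}$$

**Definition 3.2.** A point $Z\in\mathcal F$ is an *$\epsilon$-second-order critical point* if $Z\succ0$, it satisfies (3.2), and
$$\nabla^2\pi(Z)[D,D]\ge-\epsilon\,\pi(Z)\|D\|_Z^2\qquad\text{for all }D\in\mathcal L.$$

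These are the conditions of [7, Definition 3.2], with both tolerances equal to $\epsilon\pi(Z)$ and no residual in the dual equation. They imply those of [12, Definition 3], because $\|Z^{1/2}SZ^{1/2}\|_F\le\langle S,Z\rangle$ when $S\succeq0$.

## 3.2 Assumption

We assume the following throughout.

1. $\|Z\|_F\le R$ on $\mathcal F$, for a known $R$.
2. $\langle C,Z\rangle\ge0$ on $\mathcal F$.
3. A point $Z_0\in\mathcal F$ with $Z_0\succeq rI$, $r>0$, is given.

These are the assumptions of [18], whose analysis also takes the known lower bound on the linear cost to be zero. We exclude the trivial case $\mathcal L=\{0\}$, in which $\mathcal F=\{Z_0\}$. Define
$$\kappa=\frac Rr\Big(n+\frac{R^{1-p}\|C\|_F}{\mu}\Big).$$
Replacing $Z$ by $Z/R$ and dividing $\pi$ by $\mu R^p$ preserves both definitions. **We therefore take $R=\mu=1$.** Then $r\le1$ and $\kappa=M/r$, where $M=n+\|C\|_F$.

Given $\epsilon\in(0,1)$, put $\eta=\epsilon r$, and let $d$ be the largest power of $1/2$ with
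$$2Md^p\le\eta.\tag{3.3}$$

**Lemma 3.1.** *Let $X,Z\in\mathcal F$.*

(a) *$r\le\pi(Z)\le M$. In particular, $\eta\le\epsilon\pi(Z)$.*

(b) *If $\|X-Z\|_F\le d$, then $|\pi(X)-\pi(Z)|\le\eta/2$.*

(c) *If $Z\succ0$, $D\in\mathcal L$ and $\|D\|_Z\le1$, then*
$$p(1-p)\|D\|_F^2\le-\nabla^2\pi(Z)[D,D]\le2\pi(Z)-\pi(Z+D)-\pi(Z-D).$$

*Proof.* (a) If $\lambda_1(Z)<r$, then $Z_0-Z$ is a positive definite element of $\mathcal L$, and $\mathcal F$ is unbounded. Hence $\pi(Z)\ge r^p\ge r$. The upper bound follows from $\|Z\|_F\le1$.

(b) Use Weyl's inequality and $|x^p-z^p|\le|x-z|^p$. The difference is at most $\|C\|_Fd+nd^p\le Md^p$.

(c) For $s>0$, the eigenvalues $a_i$ of $(Z+sI)^{-1/2}D(Z+sI)^{-1/2}$ lie in $(-1,1)$. The function $f_s(u)=\log\det(I+(Z+uD)/s)$ satisfies
$$\frac{\|D\|_F^2}{(1+s)^2}\le\sum_ia_i^2=-f_s''(0)\le-\sum_i\log(1-a_i^2)=2f_s(0)-f_s(1)-f_s(-1).$$
Integrate against $c_ps^{p-1}ds$ and use (1.2). Differentiation under the integral is valid because $Z\succ0$. The scalar case of (1.2), differentiated twice at $1$, gives $c_p\int_0^\infty s^{p-1}(1+s)^{-2}ds=p(1-p)$. The linear part of $\pi$ contributes to neither side. ∎

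By (a), passing between relative and absolute tolerances changes only the arguments of the logarithms below.

## 3.3 Algorithm Architecture

We first show that any slice of small diameter supplies critical points. For $0<\zeta\le1\le g$, define
$$\bar\tau(\zeta,g)=\Big(\frac{pr\zeta}{2gM}\Big)^{1/(1-p)}\le\frac\zeta2 .$$

**Proposition 3.1.** *Let $0<\zeta\le1\le g$, $\|G\|_F\le g$ and $\operatorname{diam}\Sigma(G,\zeta)\le d$. If $0<\tau\le\bar\tau(\zeta,g)$, then every positive definite $Z\in\Sigma(G,\tau)$ is an $\epsilon$-second-order critical point, and $\operatorname{gap}(Z)\le\eta/2$.*

*Proof.* Take $S$ from Lemma 1.1 for the cost $G$, and put $B=2g/r\ge1$. Since $r\operatorname{tr}S\le\langle S,Z_0\rangle\le2g$, we have $S\preceq BI$.

The matrix $Z^{1/2}SZ^{1/2}$ is positive semidefinite and has trace at most $\tau$. Hence $S\preceq\tau Z^{-1}$. The Löwner–Heinz inequality gives
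$$S\preceq B^pS^{1-p}\preceq B\tau^{1-p}Z^{p-1}\preceq\frac{\zeta}{M}\,pZ^{p-1}.\tag{3.4}$$

Let $X\in\mathcal F$. If $X\notin\Sigma(G,\zeta)$, then $\langle S,X\rangle>\zeta$. By (3.4) and Assumption 2,
$$\langle\nabla\pi(Z),X\rangle\ge\langle pZ^{p-1},X\rangle\ge M\ge\langle C,Z\rangle+p\operatorname{tr}Z^p=\langle\nabla\pi(Z),Z\rangle .$$
If $X\in\Sigma(G,\zeta)$, then $\|X-Z\|_F\le d$. Concavity and Lemma 3.1(b) give
$$\langle\nabla\pi(Z),Z-X\rangle\le\pi(Z)-\pi(X)\le\eta/2 .$$
Together, the two cases show that $\operatorname{gap}(Z)\le\eta/2$, so (3.2) holds.

Now let $D\in\mathcal L$ with $\|D\|_Z=1$. Both $Z+D$ and $Z-D$ are feasible. The numbers $\langle S,Z\pm D\rangle$ are nonnegative, and their sum is at most $2\tau\le\zeta$. Hence both points lie in $\Sigma(G,\zeta)$, within distance $d$ of $Z$. Lemma 3.1 yields $-\nabla^2\pi(Z)[D,D]\le\eta\le\epsilon\pi(Z)$. ∎

It remains to find a small slice for which $\log(1/\zeta)$ is moderate. The *width* of a set along $E$ is the maximum minus the minimum of $\langle E,\cdot\rangle$ on that set.

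**Lemma 3.2.** *Let $G,E\in\mathcal S^n$ with $\|E\|_F\le1$, let $h>0$, and let $K$ be a positive integer. Put*
$$s_j=\frac{v(G+(j+1)hE)-v(G+jhE)}h,\qquad j=0,\dots,K.$$
*Then $1\ge s_0\ge\dots\ge s_K\ge-1$. For $1\le j\le K$, the width of $\Sigma(G+jhE,h/K)$ along $E$ is at most $s_{j-1}-s_j+2/K$.*

*Proof.* The function $v$ is concave and $1$-Lipschitz, which proves the first claim. For $X$ in the slice,
$$v(G+(j\pm1)hE)\le v(G+jhE)+h/K\pm h\langle E,X\rangle .$$
Therefore $s_j-1/K\le\langle E,X\rangle\le s_{j-1}+1/K$. ∎

The differences $s_{j-1}-s_j$ sum to at most $2$, so a random $j$ gives a small width. To control the objective value as well, we perturb a linearization of $\pi$ at a reference point $Y\in\mathcal F$, which may be singular. Put
$$W=C+p(Y+dI)^{p-1},\qquad g=2M/d .$$

**Lemma 3.3.** *If $\|G-W\|_F\le\eta/8$, then $\|G\|_F\le g$, and every $Z\in\Sigma(G,\eta/4)$ satisfies $\pi(Z)\le(1+\epsilon)\pi(Y)$.*

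*Proof.* We have $\|G\|_F\le\|C\|_F+\sqrt n/d+1\le g$. The concave function $X\mapsto\langle C,X\rangle+\operatorname{tr}(X+dI)^p$ lies between $\pi$ and $\pi+nd^p$, and its gradient at $Y$ is $W$. Hence
$$\pi(Z)\le\pi(Y)+nd^p+\langle G,Z-Y\rangle+2\|G-W\|_F\le\pi(Y)+\frac\eta2+\frac\eta4+\frac\eta4 .$$
Finally, $\eta\le\epsilon\pi(Y)$. ∎

**Algorithm 1 (Perturbed Linearization).**

*Input:* the data of (2.1), $Z_0$, a point $Y\in\mathcal F$, and $\epsilon,\delta\in(0,1)$.

1. Compute $G_0\in\mathcal S^n$ with $\|G_0-W\|_F\le\eta/16$.
2. Let $K$ be the least power of $2$ with $K\ge16N/(\delta d)$.
3. Put $h=\eta/(16nK)$ and $\zeta=h/K$. Draw $j_1,\dots,j_N$ independently and uniformly from $\{1,\dots,K\}$. Set $G=G_0+h\sum_\ell j_\ell E_\ell$.
4. Let $\tau$ be the largest power of $1/2$ with $\tau\le\bar\tau(\zeta,g)$. Find $X\in\Sigma(G,\tau/2)$ by Theorem 1.1.
5. Return $Z=(1-t)X+tZ_0$, where $t=\tau/(4g)$.

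## 3.4 Correctness and Complexity Analysis

**Theorem 3.1.** *Under Assumptions 1–3, Algorithm 1 takes*
$$O\Big(\frac{\sqrt n}{p(1-p)}\,\log\frac{\kappa}{\epsilon\delta}\Big)$$
*Newton steps, where the implied constant is absolute. Its output $Z$ is strictly feasible and satisfies $\pi(Z)\le(1+\epsilon)\pi(Y)$. With probability at least $1-\delta$, it is an $\epsilon$-second-order critical point, and in particular an $\epsilon$-first-order critical point.*

*Proof.* The entries of $G-G_0$ are at most $Kh$ in absolute value. Thus $\|G-W\|_F\le\eta/16+nKh=\eta/8$, and $\|G\|_F\le g$. Step 5 gives $Z\succeq t\,rI$ and
$$\langle G,Z\rangle-v(G)\le\tau/2+2gt=\tau\le\eta/4 .$$
Lemma 3.3 now bounds $\pi(Z)$.

Let $w_\ell$ be the width of $\Sigma(G,\zeta)$ along $E_\ell$. Condition on all the random integers except $j_\ell$, and apply Lemma 3.2. The conditional expectation of $w_\ell$ is at most
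$$\frac1K\sum_{j=1}^K\Big(s_{j-1}-s_j+\frac2K\Big)\le\frac4K .$$
By (1.1), $\mathbb E\operatorname{diam}\Sigma(G,\zeta)\le8N/K\le\delta d$. By Markov's inequality, the diameter is at most $d$ with probability at least $1-\delta$. On this event Proposition 3.1 applies to $Z$.

For the step count, note that $n$, $M$ and $1/r$ are at most $\kappa$. By (3.3), each of $\log(1/d)$, $\log g$, $\log K$ and $\log(1/\zeta)$ is $O(p^{-1}\log(\kappa/(\epsilon\delta)))$. Since $\log(1/p)\le1/p$,
$$\log\frac1\tau=O\Big(\frac1{p(1-p)}\log\frac\kappa{\epsilon\delta}\Big).$$
Theorem 1.1 completes the proof. ∎

A multiplier for (3.1) can be obtained from one more SDP. Since $\operatorname{gap}(Z)\le\eta/2$, any $\eta/2$-optimal dual solution for the cost $\nabla\pi(Z)$ will do. Also, Step 4 may use any SDP solver that returns a feasible point of the required accuracy.

## 3.5 Derandomization

The random choice can be replaced by a bisection in each coordinate.

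**Theorem 3.2.** *Fix a rational $p\in(0,1)$. Suppose that Assumptions 1–3 hold and that the data, including $R,r,Z_0,Y$ and $\epsilon$, are rational. A deterministic algorithm computes a rational $\epsilon$-second-order critical point $Z$ with $\pi(Z)\le(1+\epsilon)\pi(Y)$. It runs on a Turing machine in time polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* First enlarge $R$ to a power of $2^q$, where $q$ is the denominator of $p$. The normalization $R=\mu=1$ then preserves rationality.

Step 1 of Algorithm 1 takes polynomial time. Indeed, the distinct eigenvalues of $Y$ are roots of a rational polynomial. They are therefore separated by $2^{-\mathrm{poly}}$ and can be approximated in time polynomial in the number of bits required. Lagrange interpolation of $(x+d)^{p-1}$ at these eigenvalues gives a rational $G_0$.

Choose $K$ as in Step 2 with $\delta=1$, and replace Step 3 as follows. Put
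$$h_1=\frac\eta{32K},\qquad h_{\ell+1}=\frac{h_\ell}{3K^2},\qquad\zeta_\ell=\frac{h_\ell}K .$$
For $\ell=1,\dots,N$, consider the slopes $s_j$ of Lemma 3.2 for $(G_{\ell-1},E_\ell,h_\ell)$. Two calls to Theorem 1.1 give a rational $\tilde s_j$ with $|\tilde s_j-s_j|\le1/K$. We compute these values only when needed, and store them.

Call $\tilde s_a-\tilde s_{a'}$ the *drop* of an interval $[a,a']$. The drop of $[0,K]$ is at most $4$. Halve the interval repeatedly, keeping a half with the smaller drop. After $\log_2K$ halvings we reach an interval $[j_\ell-1,j_\ell]$ with drop at most $4/K$. Thus $s_{j_\ell-1}-s_{j_\ell}\le6/K$. Set
$$G_\ell=G_{\ell-1}+j_\ell h_\ell E_\ell .$$
By Lemma 3.2, the slice $\Sigma(G_\ell,\zeta_\ell)$ has width at most $8/K$ along $E_\ell$.

These slices are nested. If $X\in\Sigma(G_{\ell+1},\zeta_{\ell+1})$, then
$$\langle G_\ell,X\rangle-v(G_\ell)\le\zeta_{\ell+1}+2Kh_{\ell+1}\le3Kh_{\ell+1}=\zeta_\ell .$$
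Take $G=G_N$ and $\zeta=\zeta_N$. By (1.1), $\operatorname{diam}\Sigma(G,\zeta)\le16N/K\le d$. Moreover, $\|G-G_0\|_F\le2Kh_1=\eta/16$. Steps 4 and 5 therefore return the required point, by Proposition 3.1 and Lemma 3.3.

There are $O(N\log K)$ SDP calls, and $\log(1/\zeta)=O(N\log K+\log(1/\eta))$. Every cost matrix and every tolerance has polynomial bit length, so Theorem 1.1 gives the time bound. ∎

## 3.6 Exact Rank Reduction

We now count exact arithmetic, spectral decompositions and real powers as basic operations, as the algorithm of [18] does. In this model the number of steps can be made independent of $\epsilon$, $p$ and $\kappa$.

For $Z_*\in\mathcal F$, let $P$ be the orthogonal projector onto $\ker Z_*$, and put
$$\alpha=\min\{\|DP\|_F:D\in\mathcal L,\ \|D\|_F=1\},\qquad Z_t=(1-t)Z_*+tZ_0\quad(0<t<1).$$
The number $\alpha\in[0,1]$ is the least singular value of a linear map on $\mathcal L$. It is positive exactly when $Z_*$ is an extreme point. Indeed, $Z_*\pm D\succeq0$ forces $DP=0$. Conversely, $DP=0$ implies $Z_*\pm uD\succeq0$ for small $u$.

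**Theorem 3.3.** *Let Assumptions 1–3 hold.*

(a) *From any $Y\in\mathcal F$, at most $n-1$ rank reduction steps produce an extreme point $Z_*$ with $\pi(Z_*)\le\pi(Y)$. Each step uses one homogeneous linear system and a constant number of spectral decompositions.*

(b) *Every extreme point $Z_*$ satisfies Definition 3.1 with $\epsilon=0$.*

(c) *Let $Z_*$ be an extreme point, $\epsilon\in(0,1)$ and $\zeta=(\alpha d/2)^2$. For $0<t\le\bar\tau(\zeta,n)/n$, the point $Z_t$ is $\epsilon$-second-order critical, and $\pi(Z_t)\le(1+\epsilon)\pi(Z_*)$.*

*Proof.* (a) We use the step of [1], [15]. At $Z=U\Lambda U^T$, look for a symmetric $\Delta\ne0$ with $\mathcal A(U\Delta U^T)=0$. If there is none, $Z$ is extreme.

Otherwise, the set $\{u:\Lambda+u\Delta\succeq0\}$ is an interval with $0$ in its interior, and it is compact because $\mathcal F$ is bounded. Its endpoints are read off from the eigenvalues of $\Lambda^{-1/2}\Delta\Lambda^{-1/2}$. Both endpoints give feasible matrices of smaller rank. By concavity, one of them has value at most $\pi(Z)$, and we move to it. Since $0\notin\mathcal F$ by Lemma 3.1(a), there are at most $n-1$ moves.

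(b) At an extreme point, the map $\Delta\mapsto\mathcal A(U\Delta U^T)$ is injective. Its adjoint $y\mapsto U^T(\mathcal A^*y)U$ is therefore surjective, and some $y$ gives $S_U=0$.

(c) We have $v(P)=0$ and $\|P\|_F\le n$. Every $X\in\Sigma(P,\zeta)$ satisfies $X^2\preceq X$, so
$$\alpha^2\|X-Z_*\|_F^2\le\|XP\|_F^2\le\langle P,X\rangle\le\zeta .$$
Hence the slice lies within distance $d/2$ of $Z_*$. Also $Z_t\succ0$ and $\langle P,Z_t\rangle\le tn\le\bar\tau(\zeta,n)$. Apply Proposition 3.1 with $G=P$ and $g=n$, and then Lemma 3.1(b). ∎

We have no lower bound on $\alpha$, so this theorem gives no bit complexity bound. Theorems 3.1 and 3.2 do not involve $\alpha$.

# Chapter 4. Comparison of the Stopping Criteria

## 4.1 Limits of Critical Points

The preceding results determine what Definition 3.2 certifies as $\epsilon\to0$.

**Proposition 4.1.** *A point is a limit of $\epsilon_j$-second-order critical points with $\epsilon_j\to0$ if and only if it lies in the closure of the set of extreme points of $\mathcal F$.*

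*Proof.* Sufficiency follows from Theorem 3.3(c) and a diagonal argument.

For necessity, let $Z$ be $\epsilon$-second-order critical. By Carathéodory's theorem, $Z$ is a convex combination of at most $N+1$ extreme points. One of them, say $X$, satisfies $Z\succeq X/(N+1)$. For $D=(X-Z)/(N+1)$ we then have $Z\pm D\succeq0$, so $\|D\|_Z^2\le n$. The first inequality of Lemma 3.1(c) is homogeneous in $D$, and gives $p(1-p)\|D\|_F^2\le\epsilon Mn$. Thus
$$\|X-Z\|_F\le(N+1)\sqrt{\frac{\epsilon Mn}{p(1-p)}},$$
which tends to zero with $\epsilon$. ∎

This limit set does not depend on $C$, whichever algorithm produces the critical points. That is why our theorems also bound the objective value. Chen, Li and So [5] found a related effect for Bregman methods at the vertices of polyhedra.

## 4.2 The Potential Reduction Test

The algorithm of [18] uses the potential $\phi(Z)=\rho\log\pi(Z)-\log\det Z$, with $\rho=(n+\sqrt n)/\min\{p,\epsilon\}$. It stops when
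$$\omega(Z):=\max\{\langle\nabla\phi(Z),D\rangle:D\in\mathcal L,\ \|D\|_Z\le1\}<1.\tag{4.1}$$
Otherwise it takes a step $D\in\mathcal L$ with $\|D\|_Z=1/3$ that lowers $\phi$ by at least $1/4$ [18, Section 3.3].

Test (4.1) implies $\epsilon$-first-order criticality, but we do not claim that the outputs of Chapter 3 pass it. For $p<1/2$ and sufficiently small $\epsilon$, however, the test can be passed after rank reduction in a number of steps independent of $\epsilon$.

**Theorem 4.1.** *Let Assumptions 1–3 hold, let $p<1/2$, and let $Z_*$ be an extreme point. Put*
$$\beta=p^{-1}\log(1/p),\qquad\Theta=1+n\big(1+\log(1/r)+\beta\big).$$
*There is $\rho_0$, depending on the instance and on $Z_*$, with the following property. For $\rho\ge\rho_0$, the potential reduction algorithm started at $Z_t$, with $t=(\pi(Z_*)/\rho)^{1/p}$, passes (4.1) after at most $4\Theta$ steps. Its output tends to $Z_*$ as $\rho\to\infty$.*

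*Proof.* Let $k=\operatorname{rank}Z_*$. We have $k<n$ because $\mathcal L\ne\{0\}$. Define
$$\psi(x)=x^p-\log x,\qquad x_i(Z)=\lambda_i(Z)/t,\qquad\Psi(Z)=\sum_{i>k}\psi(x_i(Z)).$$
Then $\psi\ge-\beta$. Choose $H\ge1$ such that $\psi(x)>\Theta$ for $x>H$, and put $T=\lfloor4\Theta\rfloor+1$. Let $\mathcal N_t$ consist of the strictly feasible $Z$ with
$$\|Z-Z_*\|_F\le(2+T\sqrt H/\alpha)\sqrt t,\qquad x_{k+1}(Z)\le2H .$$
The next two estimates hold uniformly on $\mathcal N_t$ as $t\to0$.

First, the $k$ largest eigenvalues of $Z$ are within $O(\sqrt t)$ of fixed positive numbers. Hence
$$\pi(Z)=\pi(Z_*)+t^p\sum_{i>k}x_i(Z)^p+O(\sqrt t).$$
Since $\rho=\pi(Z_*)t^{-p}$, it follows that
$$\phi(Z)=c(t)+\Psi(Z)+O(t^{1/2-p}+t^p),\tag{4.2}$$
where $c(t)$ does not depend on $Z$. As $p<1/2$, the error is at most $1/2$ for small $t$.

Second, let $P_Z$ be the spectral projector for the $n-k$ smallest eigenvalues of $Z$. For small $t$, it is within $\alpha/2$ of $P$ in operator norm. A step $D$ from $Z\in\mathcal N_t$ therefore satisfies
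$$\frac\alpha2\|D\|_F\le\|DP_Z\|_F\le\|D\|_Z\sqrt{\lambda_{k+1}(Z)}\le\frac{\sqrt{2Ht}}3 .$$
In particular, $\|D\|_F\le\sqrt{Ht}/\alpha$.

We show by induction that every iterate $Z^{(j)}$ with $j\le T$ satisfies
$$\|Z^{(j)}-Z_*\|_F\le(2+j\sqrt H/\alpha)\sqrt t,\qquad x_{k+1}(Z^{(j)})\le H .$$
For $Z^{(0)}=Z_t$, the distance is at most $2t$, and Weyl's inequality gives $r\le x_i\le1$ for $i>k$. This also shows that $\Psi(Z^{(0)})\le n(1+\log(1/r))$.

Suppose that the claim holds for $j-1$ and that step $j$ is taken. The step bound gives the distance estimate. Since $Z^{(j)}\preceq\frac43Z^{(j-1)}$, we get $Z^{(j)}\in\mathcal N_t$. By (4.2),
$$\Psi(Z^{(j)})\le\Psi(Z^{(0)})+1-j/4\le\Theta-n\beta-j/4 .$$
Each term of $\Psi$ is at least $-\beta$. Hence $\psi(x_{k+1}(Z^{(j)}))\le\Theta$, which closes the induction.

The last display also gives $j\le4\Theta<T$. So step $T$ is never taken, and the algorithm stops in $\mathcal N_t$ after at most $4\Theta$ steps. ∎

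The restriction on $p$ cannot be removed.

**Proposition 4.2.** *For every $p\in[1/2,1)$, there is an instance satisfying Assumptions 1–3 with an extreme point near which (4.1) fails for every $\rho>0$.*

*Proof.* The test is invariant under our normalization, so we describe the instance before scaling. Let $\mathcal F$ consist of the matrices $\operatorname{Diag}(X_1,X_2)$ whose $2\times2$ blocks are positive semidefinite with trace one. Take $\mu=1$ and $C=\operatorname{Diag}(C_1,C_1)$, where every entry of $C_1$ is $3$. Let $Z_*=\operatorname{Diag}(e_1e_1^T,e_1e_1^T)$.

Suppose that a sequence $Z\to Z_*$ passes (4.1), with arbitrary values of $\rho$. Put $\nu=\pi(Z)/\rho$, so that $\nabla\phi=\nabla\pi/\nu-Z^{-1}$. The quantity $\omega^2$ is a sum over the two blocks, so one block contributes at most $1/2$. Let that block have eigenvalues $\lambda_1\to1$ and $\lambda_2\to0$, with unit eigenvectors $u_1,u_2$.

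Testing the direction $u_2u_2^T-u_1u_1^T$ gives
$$(1+o(1))\,p\lambda_2^p/\nu\ge1-1/\sqrt2-o(1).$$
Eventually, therefore, $\nu\le4\lambda_2^p\le4\sqrt{\lambda_2}$.

The direction $u_1u_2^T+u_2u_1^T$ is orthogonal to every power of the block. Its local norm is $\sqrt{2/(\lambda_1\lambda_2)}$, and its inner product with $C_1$ tends to $6$ in absolute value. Testing it gives $\nu\ge(6-o(1))\sqrt{\lambda_2}$, a contradiction. ∎

In this example $Z_*$ is not a local minimizer for any $p$. Rotating a block lowers the linear cost and leaves the penalty unchanged.

# Chapter 5. Conclusion and Future Works

Under the assumptions of [18] and for fixed $p$, one randomly perturbed SDP yields, with high probability, an approximate first- and second-order critical point of the Schatten-regularized problem. Its value is within a factor $1+\epsilon$ of that of any prescribed feasible point, or lower. The iteration bound falls from $O(n\epsilon^{-1}\log\epsilon^{-1})$ to $O(\sqrt n\log\epsilon^{-1})$. For rational data and fixed rational $p$, the same task is solvable in deterministic polynomial time.

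These are worst-case results, and we have made no numerical comparison of localization errors. Chapter 4 shows that the standard criticality conditions can overlook descent by rotation of the range of $Z$. It would be useful to determine the complexity of conditions that detect such rotations, and of passing test (4.1) without increasing the objective when $p\ge1/2$.
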